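\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\proj}{\mathsf{P}^\perp}
\newcommand{\E}{\mathsf{E}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{A short proof of clustering in self-attention dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary: 34D05, 34D06}
\keywords{Transformers, self-attention, synchronization, strict saddle points}

\begin{abstract}
In the particle model of Transformers studied by Geshkovski, Letrouit,
Polyanskiy and Rigollet, almost every sequence of tokens collapses to one
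point. We give a short proof that covers every dimension $d\geq2$ and every
inverse temperature $\beta\geq0$. The hard case, that of the circle, is reduced
to the fact that the total variation of $e^{\beta\cos\theta}$ is less than
twice its maximum.
\end{abstract}

\maketitle

\section{Outline}

A Transformer \cite{V17} updates a sequence of tokens, layer after layer,
through \emph{self-attention}. Geshkovski, Letrouit, Polyanskiy and Rigollet
\cite{GLPR} model this by $n$ interacting particles on the sphere $\Sph$, with
an inverse temperature $\beta$. Their main conclusion is that, from almost
every initial sequence, the particles converge to a \emph{single cluster}.

In \cite{GLPR} this conclusion is assembled from several regimes: $\beta=0$
(Theorem~4.1 there), $\beta\lesssim1/n$ (Theorem~4.3), $\beta\gtrsim n^2$
(Theorem~5.1) and $d\geq3$ (Theorem~6.1), with an exponential rate when
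$d\geq n$ (Theorem~6.3). The case $d\geq3$ goes back to Markdahl, Thunberg and
Gon\c{c}alves \cite{MTG} and rests on a brief trace computation. The circle is
harder. Criscitiello, Rebjock, McRae and Boumal \cite{CRMB} reached
$\beta\leq1$ there by means of the Schur product theorem. The remaining values
were settled by Polyanskiy, Rigollet and Yao \cite{PRY}, whose work is the
closest to ours. They control the gaps between neighboring clusters and derive
a criterion involving the $L^1$ norm of the third derivative of the force.
Checking it for self-attention takes a further section and an appendix of
explicit estimates. Their criterion also applies to other forces and to
$-0.16\leq\beta<0$, which we do not treat.

Our aim is a short, complete proof for all $d,n\geq2$ and $\beta\geq0$. The new
ingredient is one elementary inequality, Lemma~\ref{lem:two}. It settles the
circle with no splitting into ranges of $\beta$, no control of the gaps, no
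third derivatives and no numerical constants. The other steps use known ideas,
which are credited where they appear and are proved in full. As in the earlier
proofs, we quote \L{}ojasiewicz's theorem on analytic gradient flows. We do not
need the center-stable manifold theorem.

\subsubsection*{Part~\ref{part:model}: Modeling}
Section~\ref{sec:ips} fixes the equations and recalls why they form a gradient
flow.

\subsubsection*{Part~\ref{part:cluster}: Clustering}
Section~\ref{sec:main} states the theorem and reduces it to a property of
critical points. That property is proved for $d=2$ in Section~\ref{sec:circle}
and for $d\geq3$ in Section~\ref{sec:high}. Section~\ref{sec:rate} gives the
rate, and then recovers the other clustering theorems of \cite[Part~2]{GLPR}.

\subsubsection*{Part~\ref{part:further}: Further questions}
We ask whether the mechanism found on the circle persists in higher dimension.

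\part{Modeling}\label{part:model}

\section{The particle system and its energy}\label{sec:ips}

\subsection{The dynamics}
Write $\proj_xy=y-\langle x,y\rangle x$ and $\rho_{ij}=\langle x_i,x_j\rangle$.
The particles $x_1,\ldots,x_n\in\Sph$ follow
\begin{equation}\label{eq:dyn}
\dot x_i=\sum_{j=1}^n a_{ij}\,\proj_{x_i}x_j,\qquad i\in[n],
\end{equation}
with the weights $a_{ij}=e^{\beta\rho_{ij}}/Z_i$. The two models of \cite{GLPR}
are
\[
Z_i=\sum_{k=1}^n e^{\beta\rho_{ik}}\quad\text{(SA)},\qquad\qquad
Z_i=n\quad\text{(USA)}.
\]
In both, $a_{ij}\geq e^{-2\beta}/n$. Since $(\Sph)^n$ is compact,
\eqref{eq:dyn} defines a flow of diffeomorphisms $\Phi^t$, $t\in\R$.

\subsection{The interaction energy}
For $X=(x_1,\ldots,x_n)\in(\Sph)^n$ set
\[
\E(X)=\frac12\sum_{i,j=1}^n\int_0^{\rho_{ij}}e^{\beta u}\,\mathrm{d}u.
\]
The derivative of $\E$ along a tangent vector $(v_1,\ldots,v_n)$ is
\[
\sum_{i,j}e^{\beta\rho_{ij}}\langle v_i,x_j\rangle
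=\sum_i Z_i\langle v_i,\dot x_i\rangle,
\]
with $\dot x_i$ given by \eqref{eq:dyn}. Thus, as observed in
\cite[Section~3]{GLPR}, each model is the gradient ascent of $\E$ for the
real-analytic metric $\sum_iZ_i\langle v_i,v_i'\rangle$.

At a critical point, the second derivative of $\E$ along a smooth curve is a
quadratic form in the velocity of the curve. This form is the Hessian, and it
does not involve the metric. The point is a \emph{strict saddle} if the form
takes a positive value.

\part{Clustering}\label{part:cluster}

\section{A single cluster for every $\beta$}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $d,n\geq2$ and $\beta\geq0$, and consider \textup{(SA)} or \textup{(USA)}.
For Lebesgue almost every initial sequence there are $x^*\in\Sph$ and
$C_0,\lambda>0$ such that
\[
\|x_i(t)-x^*\|\leq C_0e^{-\lambda t}\qquad\text{for all }i\in[n],\ t\geq0.
\]
\end{theorem}

The overall scheme is that of \cite{MTG,GLPR}. Its substance is the following
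statement, proved in Sections~\ref{sec:circle} and~\ref{sec:high}.

\begin{proposition}\label{prop:saddle}
A critical point of $\E$ at which the $x_i$ are not all equal is a strict
saddle.
\end{proposition}

We combine it with two general facts. The first is \L{}ojasiewicz's theorem
\cite{Loj}: \emph{on a compact real-analytic Riemannian manifold, every gradient
trajectory of a real-analytic function converges to a critical point.} The
second is well known, and Appendix~\ref{app:null} gives a direct proof.

\begin{lemma}\label{lem:null}
The initial sequences whose trajectory converges to a strict saddle form a null
set.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every trajectory converges to a critical point. By Lemma~\ref{lem:null} and
Proposition~\ref{prop:saddle}, for almost every initial sequence the limit has
the form $(x^*,\ldots,x^*)$. At some time we then have
$\langle x_i,x^*\rangle\geq\frac12$ for all $i$. Lemma~\ref{lem:cone} below,
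applied from that time on, gives the rate $\lambda=\frac12e^{-2\beta}$.
\end{proof}

\section{The circle}\label{sec:circle}

Let $d=2$ and $x_i=(\cos\theta_i,\sin\theta_i)$. Define
\[
g(\theta)=e^{\beta\cos\theta},\qquad f(\theta)=g(\theta)\sin\theta,\qquad
F(\theta)=\sum_{j=1}^nf(\theta-\theta_j).
\]
Then $\partial_{\theta_i}\E=-F(\theta_i)$, so at a critical point $F$ vanishes
at every particle. We test the Hessian by rotating one group of particles,
following Taylor \cite{Tay}. From \cite{PRY} we take the idea of estimating the
sum of the slopes of $F$ at two neighboring clusters. Our estimate is the next
lemma. All that matters about its multiplier $\kappa$ is that it depends on $a$
and $b$ only through $b-a$.

\begin{lemma}[Two-point inequality]\label{lem:two}
Fix $\beta\geq0$. For each $h\in(0,2\pi)$ there is $\kappa(h)\in\R$ such that
\begin{equation}\label{eq:two}
f'(a)+f'(b)\leq|g(b)-g(a)|+\kappa(h)\big(f(b)-f(a)\big)
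\end{equation}
for every interval $[a,b]\subset[0,2\pi]$ of length $h$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:saddle} for $d=2$]
Consider a critical point whose particles occupy $m\geq2$ distinct positions
$t_1<\cdots<t_m$ in $[0,2\pi)$, with multiplicities $n_1,\ldots,n_m$. Put
$t_{m+1}=t_1+2\pi$.

No particle lies strictly between $t_\ell$ and $t_{\ell+1}$. So for every $j$,
the interval $[t_\ell-\theta_j,t_{\ell+1}-\theta_j]$ lies in $[0,2\pi]$ after
translation by a multiple of $2\pi$. Apply \eqref{eq:two} to these $n$
intervals, which have the same length, and add. The terms containing $\kappa$
cancel because $F(t_\ell)=F(t_{\ell+1})=0$, and we are left with
\[
F'(t_\ell)+F'(t_{\ell+1})\leq
\sum_{j=1}^n\big|g(t_{\ell+1}-\theta_j)-g(t_\ell-\theta_j)\big|.
\]
Now sum over $\ell$. The total variation of $g$ over one period is
$2(e^\beta-e^{-\beta})$, so
\begin{equation}\label{eq:tv}
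\sum_{\ell=1}^mF'(t_\ell)\leq n(e^\beta-e^{-\beta})
<\sum_{\ell=1}^mn_\ell e^\beta.
\end{equation}
Hence $F'(t_\ell)<n_\ell e^\beta$ for some $\ell$. Rotate the $n_\ell$ particles
at $t_\ell$ with unit speed and keep the others fixed. Since $f'(0)=e^\beta$,
the second derivative of $\E$ is
\[
-n_\ell\sum_{j\colon\theta_j\neq t_\ell}f'(t_\ell-\theta_j)
=n_\ell\big(n_\ell e^\beta-F'(t_\ell)\big)>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $s>0$ and $c$ be the sine and cosine of $\frac h2$, and let $S$ and $C$ be
those of $\frac{a+b}2$. The addition formulas give
\begin{gather*}
S=c\sin a+s\cos a=c\sin b-s\cos b,\\
\cos a-\cos b=2sS,\qquad \sin a\sin b=S^2-s^2.
\end{gather*}
We take $\kappa(h)=c/s-\beta s|c|$, and set
\[
A=(\sin a+s|c|)\sin a,\qquad B=(\sin b-s|c|)\sin b.
\]
Since $f'(\theta)=g(\theta)(\cos\theta-\beta\sin^2\theta)$, we have
\[
f'(a)+\kappa f(a)=g(a)\Big(\frac Ss-\beta A\Big),\qquad
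f'(b)-\kappa f(b)=g(b)\Big(-\frac Ss-\beta B\Big).
\]
Thus \eqref{eq:two} reads
\begin{equation}\label{eq:goal}
\frac Ss\big(g(a)-g(b)\big)-|g(a)-g(b)|\leq\beta\big(Ag(a)+Bg(b)\big).
\end{equation}

If $a\leq\pi\leq b$, then $\sin a\geq0\geq\sin b$. Hence $|S|\leq s$ and
$A,B\geq0$, so the left side of \eqref{eq:goal} is nonpositive and the right
side is nonnegative.

Otherwise we may assume $b<\pi$, because \eqref{eq:two} is unchanged under
$(a,b)\mapsto(2\pi-b,2\pi-a)$. Then $c>0$, $S\geq s$, and
\[
0\leq\frac{g(a)-g(b)}{g(a)+g(b)}=\tanh(\beta sS)\leq\beta sS.
\]
So the left side of \eqref{eq:goal} is at most $\beta R\,(g(a)+g(b))$, where
$R=S(S-s)$. It remains to show that
\[
(A-R)\big(g(a)-g(b)\big)+(A+B-2R)\,g(b)\geq0,
\]
and we check that both coefficients are nonnegative. From
$s\leq S\leq c\sin a+s$ we get
\[
R\leq(c\sin a+s)\,c\sin a\leq A.
\]
Substituting $\sin a=Sc-Cs$ and $\sin b=Sc+Cs$, and then using $S\geq s$, we get
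\begin{align*}
A+B-2R&=2sS(1-sS)+2s^2(C^2-cC)\\
&\geq2s^2(1-sS-cC)=2s^2(1-\cos a)\geq0.\qedhere
\end{align*}
\end{proof}

\begin{remark}[Cases of equality]
For $\beta=0$, \eqref{eq:two} is the identity
$\cos a+\cos b=\cot(\frac h2)(\sin b-\sin a)$, which underlies the constants of
motion of the Kuramoto model \cite{WS}. For every $\beta$, two antipodal
clusters attain the first bound in \eqref{eq:tv}.
\end{remark}

\section{Dimension three and higher}\label{sec:high}

Here one pulls all particles toward a common direction. The computation is due
to \cite{MTG} (see also \cite[Appendix~C]{CRMB}), and we include it so that the
proof is complete.

\begin{proof}[Proof of Proposition~\ref{prop:saddle} for $d\geq3$]
Move each $x_i$ along a great circle with velocity $v_i$, so that its
acceleration is $-\|v_i\|^2x_i$. With primes denoting derivatives along this
motion,
\[
\E''=\frac12\sum_{i,j}e^{\beta\rho_{ij}}\big(\rho_{ij}''+\beta(\rho_{ij}')^2\big)
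\geq\sum_{i,j}e^{\beta\rho_{ij}}\big(\langle v_i,v_j\rangle-\rho_{ij}\|v_i\|^2\big).
\]
Take $v_i=\proj_{x_i}u$ and sum over $u$ in an orthonormal basis of $\R^d$. We
have $\operatorname{tr}(\proj_{x_i}\proj_{x_j})=d-2+\rho_{ij}^2$ and
$\operatorname{tr}\proj_{x_i}=d-1$, so the right sides add up to
\[
\sum_{i,j}e^{\beta\rho_{ij}}(1-\rho_{ij})(d-2-\rho_{ij}).
\]
For $d\geq3$ this is positive unless all $\rho_{ij}$ equal $1$. Hence $\E''>0$
for some $u$.
\end{proof}

\section{Rates of convergence}\label{sec:rate}

\subsection{Collapse in a hemisphere}
The next lemma is an explicit form of \cite[Lemma~6.4]{GLPR}. We prove it by
central projection onto a tangent plane, a device from the consensus
literature; see \cite{LS} and \cite[Section~3.2]{TMBG}.

\begin{lemma}\label{lem:cone}
Let $x_1,\ldots,x_n$ solve \eqref{eq:dyn} with any continuous weights
$a_{ij}(t)\geq\alpha/n$, where $\alpha>0$. Suppose that
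$\langle x_i(0),w\rangle\geq r>0$ for some $w\in\Sph$ and all $i$. Then there
is $x^*\in\Sph$ such that $\|x_i(t)-x^*\|\leq\frac2re^{-\alpha rt}$ for all $i$
and $t\geq0$.
\end{lemma}

\begin{proof}
As long as the numbers $r_i=\langle x_i,w\rangle$ are positive, the points
$y_i=x_i/r_i$ satisfy
\begin{equation}\label{eq:flat}
\dot y_i=\frac{\dot x_i-\langle\dot x_i,w\rangle y_i}{r_i}
=\sum_{j=1}^na_{ij}\frac{r_j}{r_i}(y_j-y_i).
\end{equation}
For a unit vector $u$, let $M_u=\max_i\langle y_i,u\rangle$. This function is
locally Lipschitz, and at almost every time
$\dot M_u=\langle\dot y_i,u\rangle$ for a maximizing index $i$. So
$\dot M_u\leq0$ for every $u$, and the convex hulls of the $y_i(t)$ are nested.
In particular $1/r_i=\|y_i\|\leq1/r$. Therefore \eqref{eq:flat} holds for all
$t\geq0$, with coefficients at least $\alpha r/n$. Writing $\bar y$ for the
mean of the $y_j$, we obtain
\[
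\dot M_u\leq\alpha r\big(\langle\bar y,u\rangle-M_u\big).
\]
Adding the same inequality for $-u$ shows that the width $M_u+M_{-u}$ is at most
$\frac2re^{-\alpha rt}$. The diameter of the hull obeys the same bound, so the
hulls shrink to a point $y^*$. Take $x^*=y^*/\|y^*\|$, and note that
$y\mapsto y/\|y\|$ is $1$-Lipschitz on the plane $\langle y,w\rangle=1$.
\end{proof}

This completes the ingredients of Theorem~\ref{thm:main}. The rest of the
section derives the remaining clustering statements of \cite{GLPR}.

\begin{remark}[General query and key matrices]
Theorems~4.2 and~6.3 of \cite{GLPR} allow the exponent
$\beta\langle Qx_i,Kx_j\rangle$ in the weights, for arbitrary $d\times d$
matrices $Q,K$. Such weights are still bounded below, so Lemma~\ref{lem:cone}
applies.

If $d\geq n$, uniformly random initial points are almost surely linearly
independent. They then lie in an open hemisphere and collapse at an exponential
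rate. This is their Theorem~6.3.

For any $d,n\geq2$, Theorem~\ref{thm:main} shows that almost every trajectory
with $\beta=0$ lies in an open hemisphere at some time. By continuity in
$\beta$, so does the trajectory with the same initial sequence and any small
enough $\beta$. By dominated convergence, the probability of a single cluster
tends to $1$ as $\beta\to0$. This is their Theorem~4.2.
\end{remark}

\subsection{The whole trajectory in high dimension}
Let $\gamma_\beta$ solve
\begin{equation}\label{eq:gamma}
\dot\gamma=\frac{2e^{\beta\gamma}(1-\gamma)(1+(n-1)\gamma)}
{e^\beta+(n-1)e^{\beta\gamma}},\qquad\gamma(0)=0.
\end{equation}

\begin{theorem}\label{thm:curve}
Let $d,n\geq2$ and $\beta\geq0$, with $d/\log d\geq4n^2$. Start \textup{(SA)}
from independent uniform points. With probability at least $1-n^2d^{-1/2}$, for
all $i\neq j$ and $t\geq0$,
\[
|\rho_{ij}(t)-\gamma_\beta(t)|\leq\min\left\{e^{(8\beta+6)t}\sqrt{\frac{\log d}d},\
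32n^2\exp\Big(-\frac t{ne^{2\beta}}\Big)\right\}.
\]
\end{theorem}

Since $8\beta+6\leq10n\max\{1,\beta\}$, this contains \cite[Theorem~6.9]{GLPR}.
As in that paper, we compare with an orthonormal initial sequence. The
comparison is shorter when made on Gram matrices; see Appendix~\ref{app:curve}.

\part{Further questions}\label{part:further}

\section{Moving one cluster at a time}

On the circle we raised the energy by moving a single cluster, whereas for
$d\geq3$ we moved every particle. The first argument depends on the cyclic
order, and we do not know whether its conclusion does.

\begin{problem}
Let $d\geq3$ and $\beta>0$, and consider a critical point of $\E$ with at least
two clusters. Is the Hessian positive on some direction that moves only one of
the clusters?
\end{problem}

\appendix

\section{Proof of Lemma~\ref{lem:null}}\label{app:null}

We use the classical cone estimate from stable manifold theory (see
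\cite{Shub}), without constructing any invariant manifold.

Center a chart at a strict saddle, in such a way that the metric is Euclidean
at the origin. The dynamics read $\dot X=V(X)$, where $H=DV(0)$ is the symmetric
Hessian matrix of $\E$. Let $\mu$ be its smallest positive eigenvalue. Write
$z=z_+ +z_-$ for the orthogonal splitting according to the positive and the
nonpositive eigenvalues. Choose a closed ball $U$ around $0$ on which
$\|DV-H\|\leq\mu/2$. Let $N$ be the closed set of points whose forward
trajectory stays in $U$.

The difference $z$ of two trajectories starting in $N$ satisfies
$\|\dot z-Hz\|\leq\frac\mu2\|z\|$. Hence $q=\|z_+\|^2-\|z_-\|^2$ satisfies
\[
\dot q=2\langle z_+-z_-,\dot z\rangle\geq2\mu\|z_+\|^2-\mu\|z\|^2=\mu q.
\]
As $q$ is bounded, $q(0)\leq0$. So $N$ meets each line parallel to a fixed
$\mu$-eigenvector at most once, and $N$ is null by Fubini's theorem.

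By second countability, the interiors of countably many such balls $U_k$ cover
all strict saddles. A trajectory converging to a strict saddle eventually stays
in one of them. It therefore starts in the null set
$\bigcup_{k}\bigcup_{\ell\in\mathbb N}\Phi^{-\ell}(N_k)$. \qed

\section{Proof of Theorem~\ref{thm:curve}}\label{app:curve}

\subsubsection*{Step 1. The Gram matrix}
The inner products solve the closed system
\[
\dot\rho_{ij}=\sum_ka_{ik}(\rho_{kj}-\rho_{ik}\rho_{ij})
+\sum_ka_{jk}(\rho_{ki}-\rho_{jk}\rho_{ij}).
\]
Move the entries of $\rho$ linearly within $[-1,1]$, each by at most $\delta$.
The logarithmic derivative of $a_{ik}$ along this segment is at most
$2\beta\delta$ in absolute value. So the probability vector $(a_{ik})_k$ moves
by at most $2\beta\delta$ in $\ell^1$. Each parenthesis is bounded by $2$ and
moves by at most $3\delta$. The right side is therefore $(8\beta+6)$-Lipschitz
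in the maximum norm.

By \eqref{eq:gamma}, the matrix with diagonal entries $1$ and other entries
$\gamma_\beta(t)$ solves the system. By uniqueness it is the Gram matrix of any
trajectory with orthonormal initial points, as stated in
\cite[Theorem~6.8]{GLPR}. (For (USA) the same holds with the denominator of
\eqref{eq:gamma} replaced by $n$.) Such points exist since $d\geq n$.

\subsubsection*{Step 2. The two bounds}
Let $\varepsilon=\sqrt{(\log d)/d}\leq\frac1{2n}$. For $v\in\Sph$, the cap
$\{x\colon\langle x,v\rangle\geq\varepsilon\}$ has normalized measure at most
$e^{-d\varepsilon^2/2}=d^{-1/2}$ \cite[Lemma~2.2]{Ball}. So with probability at
least $1-n^2d^{-1/2}$ we have $|\rho_{ij}(0)|\leq\varepsilon$ for all $i\neq j$.
On this event, Step~1 and Gr\"onwall's inequality give the first bound.

On the same event, $\langle x_i(0),\sum_jx_j(0)\rangle\geq\frac12$ for all $i$.
Lemma~\ref{lem:cone} thus applies with $r=\frac1{2n}$ and $\alpha=e^{-2\beta}$,
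and yields
\[
0\leq1-\rho_{ij}(t)=\tfrac12\|x_i(t)-x_j(t)\|^2\leq32n^2e^{-\alpha t/n}.
\]
It applies equally to orthonormal initial points, so $1-\gamma_\beta(t)$ lies in
the same interval. This gives the second bound. \qed

\end{document}
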